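# A size-independent relation between slice-wise and body diagonality of core arrays in N-way PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The core array of an $N$-way PCA can be rotated towards body diagonality, or towards slice-wise diagonality in any of its $N$ directions. Each of these problems has its own optimal rotation, and we ask how the optimal degrees are related. For real square cores with $N\ge3$ we prove that if $K\ge2$ slice-wise degrees add up to $S$, then a degree of body diagonality of at least $S(S-1)/(K(K-1))$ can be reached, whatever the size of the core. A suitable rotation is obtained from one of the slice-wise solutions by semidefinite programming. The threshold $S=1$ is exact, and above it the bound is optimal within a factor $K$ for every $N$. Cores built from Steiner systems attain the bound when $N$ is large enough. For three-way cores, slice-wise degrees of $2/3$ in all directions guarantee a body diagonality of $1/3$, and cannot guarantee more than $7/16$. For $N\ge6$, the closure of the joint range of the body degree and two slice-wise degrees is determined exactly. For three slice-wise degrees it is determined in the limit $N\to\infty$.

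*Keywords:* N-way principal component analysis; Tucker3 model; Core array; Body diagonality; Slice-wise diagonality; Orthogonal transformation; Steiner system

## 1. Introduction

In the Tucker model of $N$-way principal component analysis (Tucker, 1966), the core array $\mathbf C$ is determined only up to transformations

$$\operatorname{vec}\tilde{\mathbf C}=(\mathbf P_1^{\mathrm T}\otimes\cdots\otimes\mathbf P_N^{\mathrm T})\operatorname{vec}\mathbf C \tag{1}$$

with orthogonal matrices $\mathbf P_m$. Two classical uses of this freedom are to concentrate the sum of squares on the diagonals of the slices (Kroonenberg, 1983) or on the body diagonal (Kiers, 1992). Andersson and Henrion (1999) treat both criteria with one algorithm, express them as degrees between zero and one, and compute both for the same simulated cores.

A square core can be sliced in $N$ directions, so it has $N$ slice-wise degrees and one body degree. Which combinations of these numbers occur? The body degree cannot exceed any of the others. The converse is less clear, because each direction is optimized by its own rotation. A large core might seem able to have good slice-wise forms in several unrelated bases while having no appreciable body diagonality in any basis.

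Earlier work concerns mainly the exact case or a single criterion. Cores that admit exact body diagonalization were characterized algebraically by Boralevi et al. (2017) and, for $N=3$, through their slices by Koiran (2019). Henrion and Andersson (1999) relate exact body diagonality to the variance-of-squares criterion. Henrion (1993) studies the attainable body degree by itself, and the perturbation bounds of Auddy and Yuan (2020) assume closeness to a diagonalizable array. We know of no earlier lower bound for the body degree in terms of slice-wise degrees that is independent of the size of the core.

Our starting point is a remark of Andersson and Henrion (1999, Section 3.2): the slice-wise criterion does not depend on the rotation of the mode along which one slices, so that rotation can be skipped. Section 3 shows that this unused rotation turns slice-wise diagonality into body diagonality. Sections 4 and 5 examine the sharpness of the resulting bound, and Section 6 treats the joint range of the degrees.

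## 2. Degrees of diagonality

Throughout, $N\ge3$ and $\mathbf C$ is a real array of order $(s,\dots,s)$. A rectangular core may be padded with zeros, and the statements then refer to the padded core. Vectors and arrays carry the Euclidean norm, and matrices acting as operators carry the spectral norm. The columns of $\mathbf P_m$ form an orthonormal basis $p^m_1,\dots,p^m_s$. The optimal body diagonality is

$$\beta(\mathbf C)=\max\sum_{i=1}^s\langle\mathbf C,p_i^1\otimes\cdots\otimes p_i^N\rangle^2 ,$$

where the maximum runs over all such bases.

A *slice-wise solution in direction $k$* is any choice of orthonormal bases in the modes $m\ne k$. Its *fibres* $a_1,\dots,a_s\in\mathbb R^s$ are obtained by contracting $\mathbf C$ with $p_i^m$ in all these modes. Put

$$\mathbf A_k=\sum_{i=1}^s p_i^1\otimes\cdots\otimes p_i^{k-1}\otimes a_i\otimes p_i^{k+1}\otimes\cdots\otimes p_i^N. \tag{2}$$

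Then $\mathbf A_k=\Pi_k\mathbf C$, where $\Pi_k$ is the orthogonal projection onto the arrays of the form (2) with arbitrary $a_i$. The *value* of the solution is

$$\sum_i\|a_i\|^2=\|\mathbf A_k\|^2=\langle\mathbf C,\mathbf A_k\rangle ,$$

and $\sigma_k(\mathbf C)$ denotes the largest possible value.

Clearly $\beta\le\sigma_k\le\|\mathbf C\|^2$. As maxima of seminorms, $\sqrt\beta$ and $\sqrt{\sigma_k}$ obey the triangle inequality. For a *normalized* core, $\|\mathbf C\|=1$, the numbers $\beta$ and $\sigma_N$ are the optimal degrees considered by Andersson and Henrion (1999).

The slice-wise diagonals of two different directions intersect exactly in the body diagonal. Hence, if one rotation of a normalized core were optimal for all directions in a set $\mathcal K$ of size $K\ge 2$, we would have

$$\beta\ge\frac{S-1}{K-1},\qquad S=\sum_{k\in\mathcal K}\sigma_k . \tag{3}$$

We use (3) as a benchmark. For $K=3$ it will turn out to fail for every $N\geq 3$.

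## 3. From slice-wise solutions to a body-diagonal solution

### 3.1. Rotation of the free mode

Keep a slice-wise solution in direction $k$ and rotate mode $k$ alone. The best body diagonality obtainable in this way is

$$\mu_k=\max\Big\{\sum_i\langle a_i,w_i\rangle^2\ \Big|\ w_1,\dots,w_s\text{ orthonormal}\Big\}\le\beta . \tag{4}$$

The following description of $\mu_k$ is known from quantum detection theory (Yuen et al., 1975; Eldar, 2003). We include its short proof.

**Lemma 1.** *One has $\mu_k=\min\{\operatorname{tr}R\mid R\succeq a_ia_i^{\mathrm T},\ i=1,\dots,s\}$.*

**Proof.** For feasible $R$ and orthonormal $w_i$ we have $\sum_i\langle a_i,w_i\rangle^2\le\sum_iw_i^{\mathrm T}Rw_i=\operatorname{tr}R$. It remains to find a case of equality. The dual of the minimization problem is

$$\max\Big\{\sum_ia_i^{\mathrm T}M_ia_i\ \Big|\ M_i\succeq0,\ \sum_iM_i=I\Big\}. \tag{5}$$

Both problems are strictly feasible, so they have optimal solutions with equal values, and $(R-a_ia_i^{\mathrm T})M_i=0$.

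If the $a_i$ are linearly independent, then $R$ is invertible. Each $M_i$ therefore has rank at most one, say $M_i=w_iw_i^{\mathrm T}$. These $s$ matrices add up to the identity of $\mathbb R^s$, so the $w_i$ are orthonormal and give equality. Dependent fibres are limits of independent ones. The corresponding $R$ and $w_i$ stay bounded, and a convergent subsequence gives equality again. □

This suggests the following procedure.

**Algorithm 1.**

1. For each $k$ in a set $\mathcal K$ of $K\ge2$ directions, take a slice-wise solution, for instance from Algorithm 2 of Andersson and Henrion (1999).
2. Complete each solution by a basis of mode $k$ that attains (4).
3. Return the completed solution with the largest $\mu_k$.

For independent fibres, step 2 is the semidefinite program (5). For dependent fibres, a small perturbation solves it to any desired accuracy.

### 3.2. The guaranteed degree

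Consider slice-wise solutions in two directions $k\ne l$. Let the first have bases $(p_i^m)_i$, $m\ne k$, and fibres $a_i$. Let the second have bases $(q_j^m)_j$, $m\ne l$, and fibres $b_j$. Put

$$u_i=\bigotimes_{m\ne k,l}p_i^m,\quad v_j=\bigotimes_{m\ne k,l}q_j^m,\quad\gamma_{ij}=\langle u_i,v_j\rangle,\quad a_{ij}=\langle a_i,q_j^k\rangle,\quad b_{ij}=\langle b_j,p_i^l\rangle. \tag{6}$$

The next lemma is the main step. It says that the two diagonal parts can be strongly correlated only if they contain body-diagonal structure.

**Lemma 2.** *Any two slice-wise solutions in directions $k\ne l$ satisfy $|\langle\mathbf A_k,\mathbf A_l\rangle|\le\sqrt{\mu_k\mu_l}$.*

**Proof.** By (2),

$$\langle\mathbf A_k,\mathbf A_l\rangle=\sum_{i,j}\gamma_{ij}a_{ij}b_{ij}.$$

Since $N\ge3$, both $(u_i)$ and $(v_j)$ are orthonormal systems. Hence the matrix $(\gamma_{ij})$ has norm at most one.

Let $R_k$ and $R_l$ be the minimizers in Lemma 1 for the two solutions. From $a_ia_i^{\mathrm T}\preceq R_k$ we get $a_i=R_k^{1/2}x_i$ with $\|x_i\|\le1$. Likewise $b_j=R_l^{1/2}y_j$ with $\|y_j\|\le1$. The usual factorization of an entrywise product (cf. Horn and Johnson, 1991, Chapter 5) gives

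$$a_{ij}b_{ij}=\langle X_i,Y_j\rangle,\qquad X_i=x_i\otimes R_l^{1/2}p_i^l,\qquad Y_j=R_k^{1/2}q_j^k\otimes y_j .$$

Here $\sum_i\|X_i\|^2\le\operatorname{tr}R_l=\mu_l$ and $\sum_j\|Y_j\|^2\le\operatorname{tr}R_k=\mu_k$. Therefore

$$\Big|\sum_{i,j}\gamma_{ij}\langle X_i,Y_j\rangle\Big|\le\Big(\sum_i\|X_i\|^2\Big)^{1/2}\Big(\sum_j\|Y_j\|^2\Big)^{1/2}\le\sqrt{\mu_k\mu_l}.\qquad\square$$

With Lemma 2, we can apply to the projections $\Pi_k$ the second-moment argument that Chung and Erdős (1952) used for events, although these projections need not commute.

**Theorem 1.** *Let $\mathbf C$ be normalized, and let slice-wise solutions in $K\ge2$ different directions have values adding up to $S$. They need not be optimal. Then the degree $\mu$ of body diagonality returned by Algorithm 1 satisfies*

$$\beta\ge\mu\ge\frac{S(S-1)}{K(K-1)}. \tag{7}$$

**Proof.** Since $S=\langle\mathbf C,\sum_k\mathbf A_k\rangle$, the Cauchy–Schwarz inequality and Lemma 2 give

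$$S^2\le\Big\|\sum_k\mathbf A_k\Big\|^2\le S+\sum_{k\ne l}\sqrt{\mu_k\mu_l}\le S+K(K-1)\mu .\qquad\square$$

**Corollary 1.** *If $\mathbf C$ is normalized and the slice-wise solutions are globally optimal, then*

$$1-\beta\le1-\mu\le\frac{2K-1}{K(K-1)}\sum_{k\in\mathcal K}(1-\sigma_k)\le\frac{2K-1}{K-1}\,(1-\beta).$$

**Proof.** Use (7), the relation $K(K-1)-S(S-1)=(K-S)(K+S-1)\le(K-S)(2K-1)$, and $\sigma_k\ge\beta$. □

Thus optimal slice-wise solutions in two directions yield a core whose off-diagonal sum of squares is at most three times the smallest possible one.

**Corollary 2.** *If a normalized core has a slice-wise solution of value one in direction $k$, then $\sigma_l=\beta=\mu_k$ for all $l\ne k$.*

**Proof.** Here $\mathbf A_k=\mathbf C$. An optimal solution in direction $l$ gives $\sigma_l=\langle\mathbf A_k,\mathbf A_l\rangle\le\sqrt{\mu_k\sigma_l}$. Hence $\sigma_l\le\mu_k\le\beta\le\sigma_l$. □

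## 4. Sharpness of the bound

### 4.1. The threshold

We first show that every combination of degrees that a common rotation would permit does occur in the limit of large cores.

**Lemma 3.** *Let $\lambda_0,\lambda_1,\dots,\lambda_N,\lambda_*\ge0$ have sum one. There is a sequence of normalized $N$-way cores with $\beta\to\lambda_0$ and $\sigma_k\to\lambda_0+\lambda_k$ for all $k$.*

**Proof.** Let $n=h^2$ and $s=(N+3)n$, and divide the index set into $N+3$ segments of length $n$. Place the following normalized arrays on different segments, where $e_1,\dots,e_n$ are the unit vectors of the segment in question:

$$\mathbf D=e_1^{\otimes N},\qquad\mathbf B_k=n^{-1/2}\sum_{i=1}^ne_i^{\otimes(k-1)}\otimes e_1\otimes e_i^{\otimes(N-k)}\quad(k=1,\dots,N),$$

$$\mathbf E=h^{-3/2}\sum_{i,j,r=1}^he_{(i,j)}\otimes e_{(j,r)}\otimes e_{(r,i)}\otimes e_1^{\otimes(N-3)}.$$

In $\mathbf E$, the $n$ indices are identified with pairs. One segment is left free for later use.

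By Corollary 2, $\sigma_l(\mathbf B_k)=\beta(\mathbf B_k)=1/n$ for $l\ne k$. Matrices of unit Frobenius norm satisfy $|\operatorname{tr}XYZ|\le1$, so every fibre of $\mathbf E$ has length at most $h^{-3/2}$. Consequently $\beta(\mathbf E)\le\sigma_l(\mathbf E)\le(N+3)/h$ for all $l$. Put

$$\mathbf C=\sqrt{\lambda_0}\,\mathbf D+\sum_k\sqrt{\lambda_k}\,\mathbf B_k+\sqrt{\lambda_*}\,\mathbf E. \tag{8}$$

As $h\to\infty$, the triangle inequality gives $\beta(\mathbf C)=\lambda_0+o(1)$ and $\sigma_k(\mathbf C)=\sigma_k(\sqrt{\lambda_0}\mathbf D+\sqrt{\lambda_k}\mathbf B_k)+o(1)$. The last array is already slice-wise diagonal in direction $k$, and its sum of squares is $\lambda_0+\lambda_k$. □

Taking $\lambda_0=0$ shows that no positive size-independent bound exists below $S=1$. For $1<S\le K$, Lemma 3 gives cores that approach equality in (3). Hence (7) is optimal within the factor $K/S<K$ for every $N$.

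### 4.2. Cores from Steiner systems

For a nonempty set $L$ of modes, call an entry *$L$-diagonal* if its indices in these modes coincide. The body diagonal consists of such entries, and so does the slice-wise diagonal of any direction $k\notin L$.

**Lemma 4.** *Suppose that the nonzero entries of $\mathbf C$ have pairwise different last indices, and let $N\notin L$. Then the sum of squares of the $L$-diagonal entries is maximized over (1) by permutation matrices. Two entries that share their index in one mode of $L$ and differ in another cannot both be made $L$-diagonal by permutations.*

**Proof.** The sum does not depend on the rotations of the modes outside $L$. Because the last indices differ, it equals

$$\sum_{j_1,\dots,j_N}C_{j_1\dots j_N}^2\sum_i\prod_{m\in L}\langle p_i^m,e_{j_m}\rangle^2 .$$

This is linear in each of the doubly stochastic matrices $(\langle p_i^m,e_j\rangle^2)_{i,j}$. By Birkhoff's theorem, they can be replaced one at a time by permutation matrices without decreasing the sum. Finally, two $L$-diagonal entries agree either in all modes of $L$ or in none, and permutations preserve agreement. □

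A *Steiner system* on $\{1,\dots,K\}$ with block size $r$, $2\le r<K$, is a family of $r$-subsets such that every pair of points lies in exactly one of them. It has $n=K(K-1)/(r(r-1))$ blocks, and each point lies in $nr/K$ blocks.

**Theorem 2.** *Suppose such a system has $d$ pairs of disjoint blocks, and let $N\ge K+d+1$. Then there is a normalized $N$-way core with*

$$\sigma_1=\dots=\sigma_K=\frac rK,\qquad\beta=\frac{r(r-1)}{K(K-1)}.$$

*It attains equality in (7) with $S=r$.*

**Proof.** As indices we use the blocks and an extra symbol $0$. Assign the modes $K+1,\dots,K+d$ to the pairs of disjoint blocks. Each block $B$ gives one entry of size $n^{-1/2}$. Its index is $0$ in the modes $m\in B$ and in the modes assigned to a pair containing $B$. In all other modes, including mode $N$, its index is $B$. All remaining entries vanish.

The blocks through a point $k$ have pairwise different indices in every mode other than $k$. Permutations therefore bring all their entries onto the slice-wise diagonal of direction $k$, so $\sigma_k\ge r/K$.

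Now take $L=\{1,\dots,N-1\}$. Any two blocks $B\ne B'$ share the index $0$ in some mode of $L$, and they differ in each mode $m\in B\setminus B'$. Lemma 4 gives $\beta\le1/n$. By (7), none of these inequalities can be strict. □

A projective plane has $d=0$, so $N\ge K+1$ suffices. The same holds for the triangle $\{1,2\},\{1,3\},\{2,3\}$. For every $N\ge4$ it gives a core $\mathbf F$ with

$$\sigma_1=\sigma_2=\sigma_3=\tfrac23,\qquad\beta=\tfrac13,$$

whereas (3) would require $\beta\ge\frac12$.

## 5. Three-way cores

The core $\mathbf F$ needs a fourth mode to keep its entries from reinforcing each other under rotation. With three modes, a Hadamard matrix can partly take over this role.

**Theorem 3.** *Every normalized three-way core with $\sigma_1,\sigma_2,\sigma_3\ge2/3$ has $\beta\ge1/3$. For every $\varepsilon>0$, there is such a core with $\beta\le7/16+\varepsilon$.*

**Proof.** The first statement follows from (7). For the second, let $n$ be a power of two and write $\mathbb R^{2n}=Z\oplus Z^\perp$ with $\dim Z=n$. Choose orthonormal bases $(e_i)$ and $(h_i)$ of $Z$ with $|\langle e_i,h_j\rangle|=n^{-1/2}$, and an orthonormal basis $(f_i)$ of $Z^\perp$. Put

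$$\mathbf T=\sum_{i=1}^n(e_i\otimes h_i\otimes f_i+f_i\otimes e_i\otimes h_i+h_i\otimes f_i\otimes e_i).$$

Count modes modulo three. The term $\alpha=(m,i)$ has the factors $e_i,h_i,f_i$ in the modes $m,m+1,m+2$. The terms are orthonormal, so $\|\mathbf T\|^2=3n$. The bases $(h_1,\dots,h_n,f_1,\dots,f_n)$ in mode $k+1$ and $(f_1,\dots,f_n,e_1,\dots,e_n)$ in mode $k+2$ give $2n$ fibres of length one. Hence $\sigma_k(\mathbf T)\ge2n$.

*A bound for one entry.* For unit vectors $p^1,p^2,p^3$ and $\alpha=(m,i)$, put

$$\xi_\alpha=|\langle p^m,e_i\rangle|,\qquad\eta_\alpha=|\langle p^{m+1},h_i\rangle|,\qquad\zeta_\alpha=|\langle p^{m+2},f_i\rangle|.$$

Let $z=\max_\alpha\xi_\alpha\eta_\alpha$, and let $2g$ be the sum of the squared lengths of the projections of $p^1,p^2,p^3$ onto $Z$. We claim that, uniformly in these vectors,

$$2\langle\mathbf T,p^1\otimes p^2\otimes p^3\rangle^2\le g+z^2+O(n^{-1/6}). \tag{9}$$

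Let $\theta=n^{-1/6}$ and $J=\{\alpha\mid\xi_\alpha>\theta,\ \eta_\alpha>\theta\}$. The terms outside $J$ contribute at most $\theta\sum_\alpha(\xi_\alpha+\eta_\alpha)\zeta_\alpha\le6\theta$ in absolute value to the inner product. We may thus assume $J\ne\emptyset$.

For each $m$, at most $\theta^{-2}$ terms $(m,i)$ lie in $J$. In any one mode, the vectors $e_i$ and $h_j$ of the terms in $J$ therefore have a Gram matrix of norm at most $1+\theta^{-2}n^{-1/2}=1+\theta$. It follows that $\sum_J(\xi_\alpha^2+\eta_\alpha^2)\le2g(1+\theta)$. Put

$$z_\alpha=\frac{\xi_\alpha\eta_\alpha}{1+\theta},\qquad G=\sum_Jz_\alpha\le g,\qquad w=\max_Jz_\alpha\le z,\qquad t=\sum_Jz_\alpha\zeta_\alpha\le\tfrac32 .$$

For (9) it suffices to prove $2t^2\le G+w^2$. We have

$$t^2\le G\sum_Jz_\alpha\zeta_\alpha^2,\qquad\sum_J\zeta_\alpha^2\le3-2g\le3-2G,\qquad\zeta_\alpha\le1.$$

If $G\ge1$, then $\sqrt G(3-2G)\le1$, and so $2t^2\le2wG(3-2G)\le2w\sqrt G\le G+w^2$.

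If $G<1$, put $d=G-w$ and $\kappa=G(1-G)\le\frac14$. Apart from one largest term, all $z_\alpha$ with $\alpha\in J$ are at most $w'=\min(w,d)$. Hence

$$\sum_Jz_\alpha\zeta_\alpha^2\le(w-w')+w'(3-2G)\le w+2d(1-G),$$

which gives

$$G+w^2-2t^2\ge d^2+\kappa-4d\kappa=(d-2\kappa)^2+\kappa(1-4\kappa)\ge0.$$

This proves (9).

*Summation along the diagonal.* Take orthonormal bases $(p_r^m)_{r\le2n}$, and let $g(r)$ and $z(r)$ belong to the triple $p_r^1,p_r^2,p_r^3$. Then $\sum_rg(r)=3n/2$.

Partition the indices $r$ into $I_1,I_2,I_3$ so that for $r\in I_m$ the maximum $z(r)$ is attained by a term $(m,i)$. Let $M_m$ be the compression to $Z$ of the projection onto $\operatorname{span}\{p_r^m\mid r\in I_m\}$. Then $0\preceq M_m\preceq I$. Since $I_m$ and $I_{m+1}$ are disjoint,

$$\sum_rz(r)^2\le\sum_{m,i}\Big(\sum_{r\in I_m}\langle p_r^m,e_i\rangle^2\Big)\Big(\sum_{r\in I_m}\langle p_r^{m+1},h_i\rangle^2\Big)\le\sum_{m,i}e_i^{\mathrm T}M_me_i\,(1-h_i^{\mathrm T}M_{m+1}h_i).$$

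Write $x_m=\operatorname{tr}M_m/n$, $e_i^{\mathrm T}M_me_i=x_m+\delta_{mi}$ and $h_i^{\mathrm T}M_mh_i=x_m+\delta'_{mi}$. The coordinates of $\delta_m$ and of $\delta'_m$ add up to zero. In the trace inner product, traceless matrices diagonal in $(e_i)$ are orthogonal to those diagonal in $(h_i)$, because $\langle e_i,h_j\rangle^2$ is constant (cf. Wootters and Fields, 1989). Bessel's inequality therefore gives

$$nx_m^2+\|\delta_m\|^2+\|\delta_m'\|^2\le\operatorname{tr}M_m^2\le nx_m .$$

With $X=x_1+x_2+x_3$, we obtain

$$\begin{aligned}\sum_rz(r)^2&\le\sum_m\big[nx_m(1-x_{m+1})-\langle\delta_m,\delta'_{m+1}\rangle\big]\\&\le n\sum_m\big[x_m(1-x_{m+1})+\tfrac12x_m(1-x_m)\big]=\tfrac n2X(3-X)\le\tfrac98n.\end{aligned}$$

Summing (9) yields $2\beta(\mathbf T)\le\frac32n+\frac98n+O(n^{5/6})$. Thus $\beta(\mathbf T)/\|\mathbf T\|^2\le\frac7{16}+O(n^{-1/6})$. □

## 6. The joint range of the degrees

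When there are many modes, two different bases have small overlaps $\gamma_{ij}$, and more can be said. In the notation (6), put

$$t_{ij}=\frac1{N-2}\sum_{m\ne k,l}\langle p_i^m,q_j^m\rangle^2 .$$

**Lemma 5.** *One has $\gamma_{ij}^2\le t_{ij}^{N-2}$, $\ \sum_{i,j}t_{ij}a_{ij}^2\le\mu_k$ and $\sum_{i,j}t_{ij}b_{ij}^2\le\mu_l$.*

**Proof.** The first inequality compares the geometric and arithmetic means. The matrix $(t_{ij})$ is doubly stochastic, hence an average of permutation matrices. For a permutation $\pi$, the choice $w_i=q^k_{\pi(i)}$ in (4) gives $\sum_ia_{i\pi(i)}^2\le\mu_k$. The same argument applies to $b_{ij}$. □

**Theorem 4.** *Let $N\ge6$ and $k\ne l$. The closure of the set of triples $(\beta,\sigma_k,\sigma_l)$ of normalized $N$-way cores of all sizes is the tetrahedron*

$$0\le\beta\le\min(\sigma_k,\sigma_l),\qquad\sigma_k+\sigma_l\le1+\beta . \tag{10}$$

*For $N=4$, the last inequality can fail.*

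**Proof.** By Lemma 3, every point of (10) lies in the closure. Conversely, take optimal solutions in both directions. Let $x_{ij}$ be the contraction of $\mathbf C$ with $p_i^l$ in mode $l$ and with $q_j^k$ in mode $k$. Then

$$\sum_{i,j}\|x_{ij}\|^2=1,\qquad a_{ij}=\langle x_{ij},u_i\rangle,\qquad b_{ij}=\langle x_{ij},v_j\rangle.$$

The Gram matrix of $u_i$ and $v_j$ has norm $1+|\gamma_{ij}|$, which is at most $1+t_{ij}^2$ because $N\ge6$. Hence $a_{ij}^2+b_{ij}^2\le(1+t_{ij}^2)\|x_{ij}\|^2$. By Lemma 5,

$$\sigma_k+\sigma_l-1\le\sum_{i,j}\frac{t_{ij}^2}{1+t_{ij}^2}(a_{ij}^2+b_{ij}^2)\le\frac12\sum_{i,j}t_{ij}(a_{ij}^2+b_{ij}^2)\le\beta .$$

For $N=4$, consider the core of order $(2,2,2,2)$

$$\mathbf T=\begin{pmatrix}2&0\\0&2\end{pmatrix}\otimes e_1\otimes e_1+\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes e_2\otimes e_1+\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes e_1\otimes e_2 ,$$

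with $\|\mathbf T\|^2=12$. The standard bases in modes 1 and 2, together with $(e_1\pm e_2)/\sqrt2$ in mode 3, give $\sigma_4\ge9$. Using $(e_1\pm e_2)/\sqrt2$ in modes 1, 2 and 4 gives $\sigma_3\ge9$. It remains to show $\beta<6$.

Up to signs, the basis in mode $m$ is the standard basis rotated by an angle $\theta_m$. Put $\rho=\cos(\theta_1-\theta_2)$, $\omega=\theta_1+\theta_2$, $\varphi=\theta_3+\theta_4$ and $\psi=\theta_3-\theta_4$. The two diagonal entries satisfy $(d_1+d_2,\,d_1-d_2)=y+y'$, where

$$y=2\rho(\cos\psi,\ \cos\varphi),\qquad y'=\big((\cos\omega+\sin\omega)\sin\varphi,\ (\cos\omega-\sin\omega)\sin\psi\big).$$

With $c=\max(|\sin\varphi|,|\sin\psi|)$, we get

$$\|y+y'\|\le2\sqrt{2-c^2}+\sqrt2\,c\le\sqrt{12}.$$

Equality would require that $c^2=2/3$, that $\sin\varphi\sin\psi=0$, and that $y,y'$ be nonzero and parallel. But then $y'$ has a zero coordinate and $y$ has none. So $d_1^2+d_2^2<6$ for all bases, and $\beta<6$ by compactness. □

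For three directions, the triangle core $\mathbf F$ adds a new vertex. For large $N$ it is asymptotically the only addition. Let $\mathcal P$ be the polytope given by (10) for all pairs $k\neq l$ in $\{1,2,3\}$, together with

$$\sigma_1+\sigma_2+\sigma_3\le1+3\beta . \tag{11}$$

**Theorem 5.** *For $N\ge4$, the closure of the set of quadruples $(\beta,\sigma_1,\sigma_2,\sigma_3)$ of normalized $N$-way cores of all sizes contains $\mathcal P$. For $N\ge6$, every such quadruple satisfies (10) for all pairs, and*

$$\sigma_1+\sigma_2+\sigma_3\le1+3\beta+\frac2{\sqrt{N-2}}. \tag{12}$$

*Hence these closures converge to $\mathcal P$ as $N\to\infty$.*

**Proof.** Given a point of $\mathcal P$, put $S=\sigma_1+\sigma_2+\sigma_3$ and

$$\tau=\max(0,S-1-2\beta),\quad\lambda_0=\beta-\tau,\quad\lambda_k=\sigma_k-\beta-\tau\ \ (k\le3),\quad\lambda_*=1-S+2\beta+\tau .$$

Set $\lambda_k=0$ for $k>3$. By (10) and (11) the $\lambda$'s are nonnegative, and their sum is $1-3\tau$. Form the array (8) with these weights and add $\sqrt{3\tau}\,\mathbf F$ on the free segment.

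As in Lemma 3, the degrees of this normalized core differ by $o(1)$ from

$$\beta\big(\sqrt{\lambda_0}\mathbf D+\sqrt{3\tau}\mathbf F\big)\quad\text{and}\quad\sigma_k\big(\sqrt{\lambda_0}\mathbf D+\sqrt{3\tau}\mathbf F+\sqrt{\lambda_k}\mathbf B_k\big),\quad k\le 3.$$

Lemma 4 applies to these arrays. For $L=\{1,\dots,N-1\}$, permutations can make at most one entry of $\mathbf F$ $L$-diagonal. For $L\setminus\{k\}$ they can treat at most two, since the blocks $\{k,l\}$ and $\{l,m\}$ agree in mode $l$ and differ in mode $m$. Both counts are reached as in Theorem 2. The displayed quantities therefore equal $\lambda_0+\tau$ and $\lambda_0+2\tau+\lambda_k$, which are the prescribed values.

To prove (12), fix optimal solutions in the three directions. For an ordered pair $(k,l)$, the arrays $y_{ij}=u_i\otimes p_i^l\otimes q_j^k$, with each factor in its own mode, form an orthonormal basis of the range of $\Pi_k$. Let $W_{kl}$ multiply $y_{ij}$ by $\sqrt{1-t_{ij}}$ and vanish on the orthogonal complement of that range. Lemma 5 gives

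$$\|W_{kl}\mathbf C\|^2=\sum_{i,j}(1-t_{ij})a_{ij}^2\ge\sigma_k-\beta .$$

The arrays $\Pi_ly_{ij}=\gamma_{ij}\,v_j\otimes p_i^l\otimes q_j^k$ are mutually orthogonal, so

$$\|\Pi_lW_{kl}\|^2\le\max_{0\le t\le1}t^{N-2}(1-t)\le\frac1{N-2}.$$

Since $W_{lm}=W_{lm}\Pi_l$ is a symmetric contraction, the product of any two different operators among $W_{12},W_{23},W_{31}$ has norm at most $(N-2)^{-1/2}$. Stack these three operators into one operator $W$. The diagonal blocks of $WW^{\mathrm T}$ have norm at most one, so $\|WW^{\mathrm T}\|\le1+2(N-2)^{-1/2}$. Now (12) follows from $\sigma_1+\sigma_2+\sigma_3-3\beta\le\|W\mathbf C\|^2$. □

Two questions remain open. First, we have not decided whether $\sigma_k+\sigma_l\le1+\beta$ holds for $N=3$ and $N=5$. Theorem 1 gives it with $2\beta$ in place of $\beta$ for every $N$. For $N=5$, the proof of Theorem 4 gives it with $1.06\,\beta$, because $t^{3/2}/(1+t^{3/2})\le0.53\,t$. Second, the exact constant in Theorem 3 is known only to lie between $1/3$ and $7/16$.
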